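# Conditional Lower Bounds and Long Certificates for Global Preferential Consistency with Three or More Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global preferential consistency, introduced by Joseph, asks for the edges that Kruskal's algorithm selects on at least one linear extension of a preference relation. We study its cost when edges are compared by Pareto dominance on a fixed number of criteria. Two criteria are known to take near-linear time. Assuming that satisfiability of branching programs admits no exponential speed-up, we show that three criteria already require time $n^{1.369}$ on graphs with $n$ edges. Under the same assumption, the optimal exponent on complete graphs, measured in the number of vertices, lies between 2.369 and 2.75 for three criteria and equals 3 for any larger fixed number. The same lower bounds hold unconditionally for the length of certificates built by concatenating walks. The main ingredient is an undirected network of size $O(2^{(1+\varepsilon)j})$ that reads the $j$-th letter of a ternary word from three numerical criteria.

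## 1 INTRODUCTION

Let $G=(V,E)$ be a connected simple graph with $m$ vertices and $n$ edges, and let $\succ$ be an acyclic strict preference relation on $E$. A spanning tree is **maximal** if Kruskal's algorithm returns it on some linear extension of $\succ$, scanned from best to worst. Perny and Spanjaard [11] studied the listing of preferred trees. Since there may be exponentially many, Joseph [5] proposed to list their edges instead:

GPC: Given $G$ and the arcs of $\succ$, return the edges that belong to some maximal spanning tree.

In the multicriteria application [5, § 4.2], the relation is given implicitly:

GPC$_p$: Given $G$ and utilities $u:E\to\mathbb R^p$, solve GPC for the relation in which $f\succ e$ means $u(f)\ge u(e)$ coordinatewise and $u(f)\ne u(e)$.

Joseph's algorithm makes one connectivity test per edge. Its stated cost is $O((m+n)n)$, which is called linear in [5] because a listed relation may have on the order of $n^2$ arcs. For a sparse relation, or for GPC$_p$, this cost is quadratic in the input size.

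The same test occurs in the computation of minimal presentations of zero-dimensional persistent homology. There, Luo, Morozov and Scoccola [8] obtain quadratic time for arbitrary posets and time $O(n\log n)$ for two parameters. For GPC$_2$, the latter bound follows by inserting the edges, in the order of one criterion, into a dynamic maximum spanning forest for the other. Conditional lower bounds exist for a different kind of connectivity query on graph timelines [6]. We know of no published superlinear lower bound for GPC$_p$.

We show that near-linear time stops at two criteria, under a hypothesis on branching programs (BPH, § 2.2). Table 1 gives the results for complete graphs. From four criteria on, Joseph's $O(m^4)$ bound can be improved by a factor of essentially $m$ and, under BPH, by no larger power of $m$.

**Table 1.** Exponent of $m$ in the time for GPC$_p$ on complete graphs, with $p$ fixed.

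| criteria | lower bound | upper bound |
|---|---|---|
| $p\le2$ | 2 (input size) | 2 (known) |
| $p=3$ | $3-\log_32=2.369\ldots$ (under BPH) | 2.75 |
| $p\ge4$ | 3 (under BPH) | 3 |

Three criteria form the difficult case. The folklore way to encode an integer $a$ under dominance spends two coordinates, one increasing and one decreasing in $a$. It gets nothing from a third. We show that three coordinates can carry almost $\log_23=1.58\ldots$ times as much information as two, for the same size of graph.

After the prerequisites (§ 2), we give the construction with three criteria (§ 3). We derive the lower bounds from it (§ 4), prove the upper bounds of Table 1 (§ 5), and close with the remaining gaps (§ 6).

## 2 PREREQUISITES

Running times refer to a word RAM, and $\tilde O$ hides polylogarithmic factors.

### 2.1 Consistent edges and certificates

An edge is **consistent** if it lies in a maximal spanning tree. Let $C(e)$ be the set of edges from which a path of strict preferences leads to $e$. We use the following characterization [5, Theorem 3]:

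$$e\text{ is consistent}\iff\text{the ends of }e\text{ are not connected in }(V,C(e)).\tag{1}$$

It holds because every linear extension puts $C(e)$ before $e$, and some linear extension puts nothing else there.

The removal of an edge is thus justified by a walk, and different walks may share parts. A **certificate** is a list of walks with two properties:

- each walk is a single edge or the concatenation of two earlier walks, possibly reversed;
- for every inconsistent edge $e$, some listed walk joins the ends of $e$ within $C(e)$.

Its **length** is the number of listed walks. Length $O(nm)$ always suffices.

### 2.2 Branching programs

A **branching program** is an acyclic digraph with a start node, an accepting sink and a rejecting sink. Every non-sink node has two outgoing arcs, labelled by a Boolean variable and by its negation.

BPH: For no $\delta>0$ can satisfiability of branching programs with $N$ variables and $s$ nodes be decided in time $2^{(1-\delta)N}s^{O(1)}$.

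Hypotheses of this kind come from [1]. Refuting BPH would in particular give an exponential speed-up for all De Morgan formulas of polynomial size. We avoid the Strong Exponential Time Hypothesis, since subexponential algorithms for bounded-width SAT were reported in 2026 (see [7]). To our knowledge, they do not refute BPH.

### 2.3 Networks

A **network** is an undirected multigraph whose edges are labelled by predicates. An edge is **present** when its predicate is true, and **permanent** if it is always present. A network with two terminals **computes** the predicate stating that present edges connect them.

A **$\kappa$-batch** for a predicate $P$ is a network with $2\kappa$ distinct terminals, grouped in pairs. When $P$ is false, no two terminals are connected. When $P$ is true, each terminal is connected to its partner and to no other terminal. The **rate** of the batch is its number of edges divided by $\kappa$.

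In any network, up to $\kappa$ edges labelled $P$ can be replaced by one such batch without changing the connections among the old vertices. Disjoint unions of batches for $P$ are again batches.

## 3 READING A TERNARY WORD WITH THREE CRITERIA

### 3.1 Words and thresholds

For a word $w$ over $\{1,2,3\}$, let $w_{\le i}$ be its prefix of length $i$, and let $w^c$ be the binary word marking the positions of the letter $c$. For a binary word $b$, put $0.b=\sum_i b_i2^{-i}$. We associate with $w$ the point

$$q(w)=(0.w^1,\ 0.w^2,\ 0.w^3).$$

The $3^j$ words of length $j$ give distinct points with the same coordinate sum. These points form an antichain, shaped like a Sierpiński gasket.

A **threshold network** has only labels $[q_c(w)\ge\theta]$ with $\theta\in[0,1]$. The **letter test** $T_{j,c}$ is the predicate $[w_j=c]$ on words of length at least $j$. If $\theta$ is a multiple of $2^{-j}$, then $[q_c(w)\ge\theta]$ depends only on $w_{\le j}$. So it suffices to check a network or batch for $T_{j,c}$ on words of length exactly $j$, and then to round its thresholds up to multiples of $2^{-j}$. We always do this rounding.

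**Example 1.** For each word $v$ of length $j$ ending in $c$, take a path with the three labels $[q_d(w)\ge q_d(v)]$, $d=1,2,3$. In parallel, these paths compute $T_{j,c}$ with $3^j$ edges.

**Theorem 1.** *For every fixed $\varepsilon>0$, the test $T_{j,c}$ is computed by a threshold network with $O(2^{(1+\varepsilon)j})$ edges, which can be built in time $2^{(1+\varepsilon)j}j^{O(1)}$.*

The proof has three steps. We first build graphs whose components double in size with every letter. Measuring the size of a component then gives very large batches of low rate. Finally, finitely many of these batches are used recursively. The idea of gaining efficiency by computing very many copies at once is borrowed from amortized branching programs [12].

### 3.2 Balanced graphs

Consider a finite nonempty multigraph in which every edge has a **colour** $c\in\{1,2,3\}$ and an **address** $b\in\{0,1\}^j$, with $j\ge1$. For a word $w$ of length $i\le j$, such an edge is **past** if $0.b_{\le i}<q_c(w)$, and **current** if $b_{\le i}=w^c$. Let $F(w)$ be the spanning subgraph of past edges.

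**Definition 1.** The graph is **balanced of depth $j$** if the following holds for every word $w$ of length $i<j$, every colour $c$ and every bit $\sigma$. Each component of $F(w)$ contains exactly one end of a current edge with colour $c$ and $b_{i+1}=\sigma$.

**Property 1.** A balanced graph of depth $j$ is 6-regular. For $|w|=i\le j$, each component of $F(w)$ is a tree with $2^i$ vertices, and contains exactly two ends of current edges of each colour. For $i<j$, each component of $F(wc)$ consists of two components of $F(w)$ and one edge.

**Proof:** For the empty word, all edges are current and the components are single vertices, so each has six edge ends. Passing from $w$ to $wc$ adds the current edges of colour $c$ with next bit 0. By Definition 1, they form a perfect matching between the components. The edges that remain current have colour $c$ and next bit 1, or another colour and next bit 0. Each old component contains one end of such an edge per colour. ❑

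Given $\varphi:E\to\mathbb Z_2$, the **double cover** (see [4]) has vertex set $V\times\mathbb Z_2$. An edge $e=xy$ lifts to the two edges $(x,\sigma)(y,\sigma+\varphi(e))$, which inherit its colour and address. We call $\sigma$ the **sheet** of $(x,\sigma)$. Every tree lifts to two disjoint copies of itself. Hence a double cover of a balanced graph is balanced.

For $b\in\{0,1\}^i$, the **line** $\mathcal L(c,b)$ is the set of words $w$ of length $i$ with $w^c=b$. The next lemma shows that one cover can serve all the words of a line.

**Lemma 1.** Consider a balanced graph of depth $j$ and a line $\mathcal L$ of words of length at most $j$. Let $R\subseteq V$ meet every component of every $F(w)$, $w\in\mathcal L$, in at most two vertices. Then some double cover has the following properties:

(a) for $w\in\mathcal L$, two lifts of vertices of $R$ in the same component of $F(w)$ lie on different sheets;

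(b) if an edge belongs to no $F(w)$ with $w\in\mathcal L$, each of its lifts stays within one sheet.

**Proof:** Along $\mathcal L$, one coordinate of $q$ is constant and the other two have constant sum. Order the forests $F_1,F_2,\ldots$ so that one of these two coordinates increases. One colour then only gains edges, one only loses edges, and one is unchanged. Thus an edge of $F_t\setminus F_{t-1}$ belongs to no earlier forest. Put $F_0=\emptyset$.

Starting from $\varphi=0$, we process the forests in order and give $\varphi$-sum 1 to every path joining two distinct vertices of $R$. These paths are disjoint in $F_t$, since each component has at most one. A path contained in $F_{t-1}$ already has sum 1. Any other path has an edge in $F_t\setminus F_{t-1}$, and we adjust $\varphi$ on that edge. This disturbs no path treated before, so (a) holds at the end. As $\varphi$ remains zero outside the forests, (b) holds too. ❑

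**Lemma 2.** Let $1\le h<j$ and let $c$ be a colour. There are a balanced graph of depth $j$ and sets $R_b\subseteq V$, for $b\in\{0,1\}^{j-h}$, such that:

(a) all the $R_b$ have the same size $\rho\ge |V|\,2^{-j}\,2^{-2^{h+1}}$;

(b) if $|w|=j$ and $w^c$ begins with $b$, the vertices of $R_b$ lie in distinct components of $F(w)$.

**Proof:** We first build balanced graphs of every depth. For depth 1, join two vertices by six edges, one for each colour and bit.

To pass from depth $i$ to depth $i+1$, treat in turn each colour $d$ and address $b\in\{0,1\}^i$. Let $R$ be the set of endpoints of the edges with this colour and address. These edges form a matching, because the two ends of colour $d$ at a vertex have different first bits. By Property 1, each component along $\mathcal L(d,b)$ contains exactly two vertices of $R$. Pass to the cover given by Lemma 1. The edges in question are current along the line, so each of their lifts lies within one sheet. Take that sheet as its new address bit.

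Lemma 1(a) now gives the condition of Definition 1 for the colour $d$ and all words of $\mathcal L(d,b)$. Later covers preserve it. When all pairs $(d,b)$ have been treated, the graph is balanced of depth $i+1$.

Now take a balanced graph of depth $j$. Initially, let $R_b$ be the set of endpoints of edges of colour $c$ whose address begins with $b0$. It meets each component along $\mathcal L(c,b)$ exactly once, so its density in $V$ is $2^{-(j-h)}$.

For each $b$, treat the proper extensions $b'$ of $b$ of length at most $j$, shortest first. By induction and Property 1, $R_b$ meets each component along $\mathcal L(c,b')$ at most twice. Apply Lemma 1, replace $R_b$ by its lifts on sheet 0, and replace each of the other sets by all its lifts. Then $R_b$ meets each component along $\mathcal L(c,b')$ at most once. Its density is halved, the other densities are unchanged, and all separations obtained earlier persist. Each set is halved $2^{h+1}-2$ times in all. ❑

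### 3.3 From component sizes to letter tests

Let $\mu_j$ be the infimum of the rates of threshold batches for $T_{j,c}$. It is finite by Example 1, and independent of $c$ by symmetry.

The **selector** of depth $i$ and colour $c$ is a complete binary tree of depth $i$ with the following edges. A node at depth $t$ is joined to its 1-child by an edge labelled $T_{i-t,c}$. It is joined to its 0-child by two parallel edges labelled $T_{i-t,d}$, $d\ne c$. Each leaf is named by the binary word read from that leaf up to the root.

For any $w$, each inner node is connected to exactly one child. Hence the root is connected to the leaf $(w^c)_{\le i}$, and no two leaves are connected. For every $l\le i$ and every $d$, the selector has $2^{i-l}$ edges labelled $T_{l,d}$.

**Lemma 3.** $\mu_j\le2^{j+o(j)}$.

**Proof:** Fix $h\ge1$. For $j>h$, take the graph and the sets of Lemma 2. All words below have length $j$.

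*Component sizes.* Label an edge of colour $c$ and address $b$ by $[q_c\ge0.b+2^{-j}]$. Label an edge of colour $d\ne c$ and address $b$ by $[q_d\ge0.b_{\le j-1}+2^{-(j-1)}]$. In the resulting network $H$, the present edges form $F(w)$ if $w_j=c$, and $F(w_{\le j-1})$ otherwise. All components therefore have $2^j$ vertices in the first case and $2^{j-1}$ in the second. In both cases they lie within components of $F(w)$.

*Amplification.* We use the method of Moore and Shannon [9], in Valiant's form [13]. Start with one edge, and repeatedly replace every edge by two parallel paths of length two. When edges are present independently, each round transforms the probability that the terminals are connected by $f(x)=1-(1-x^2)^2$.

The only fixed point of $f$ in $(0,1)$ is $0.618\ldots$, and we have $f(x)\le2x^2$ and $1-f(1-x)\le4x^2$. So $\log_2j+O(1)$ rounds give a graph $A$ with $O(j^2)$ edges and terminals $a_0,a_1$ that behaves as follows. Except with probability at most $12^{-j}$, its terminals are disconnected at edge probability $1/2$, and connected at edge probability $3/4$.

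Build a network on $V(A)\times V$ by placing a copy of $H$ on each set $\{a\}\times V$. For every edge $aa'$ of $A$ and every $v\in V$, add the permanent edge $(a,v)(a',v)$ independently with probability $\eta$, where $(1-\eta)^{2^{j-1}}=1/2$.

Fix $w$, and let $X$ be the component of $v$ in $H$. No present edge leaves $V(A)\times X$. Each edge $aa'$ of $A$ links $\{a\}\times X$ to $\{a'\}\times X$ independently with probability $1-(1-\eta)^{|X|}$. This equals $3/4$ if $w_j=c$, and $1/2$ otherwise.

Call $v$ *good* if, for every $w$, the vertices $(a_0,v)$ and $(a_1,v)$ are connected exactly when $w_j=c$. A vertex fails to be good with probability at most $3^j12^{-j}=4^{-j}$. The expected number of failures, summed over all the $R_b$, is at most $\rho/2$. We may therefore fix the random edges so that each $R_b$ contains distinct good vertices $v_{b,1},\ldots,v_{b,\kappa}$, where $\kappa=\lceil\rho/2\rceil$.

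*Terminals.* For each $t\le\kappa$, add two selectors of depth $j-h$ and colour $c$. Identify their leaves named $b$ with $(a_0,v_{b,t})$ and $(a_1,v_{b,t})$ respectively. Their two roots form the $t$-th pair of terminals.

For a given $w$, the selectors only attach each root to its leaf $b=(w^c)_{\le j-h}$. By Lemma 2(b), the vertices $v_{b,1},\ldots,v_{b,\kappa}$ lie in different components of $H$, so terminals of different pairs are not connected. Since these vertices are good, we have a $\kappa$-batch for $T_{j,c}$.

*Counting.* The selectors still use letter tests. Take enough disjoint copies of the batch to replace all these tests, without waste, by threshold batches of nearly optimal rate. With Lemma 2(a), this gives

$$\mu_j\le C_h\,j^2\,2^j+6\sum_{l\le j-h}2^{j-h-l}\mu_l ,$$

where $C_h$ depends only on $h$. We enlarge $C_h$ to cover $j\le h$ as well. The sums $S_j=\sum_{l\le j}2^{-l}\mu_l$ then satisfy $S_j\le(1+6\cdot2^{-h})S_{j-1}+C_hj^2$. Hence $\mu_j\le C_hj^3\,2^j(1+6\cdot2^{-h})^j$. As $h$ is arbitrary, the lemma follows. ❑

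**Proof (Theorem 1):** By Lemma 3, we can fix $k$ such that

$$D:=2^k+3\sum_{l\le k}2^{k-l}(\mu_l+1)\le2^{(1+\varepsilon)k}.$$

For each of the $3k$ tests $T_{l,d}$ with $l\le k$, fix a threshold batch of rate at most $\mu_l+1$. These finitely many networks depend only on $\varepsilon$.

Let $w'$ be $w$ without its first $k$ letters, so that $q(w)=q(w_{\le k})+2^{-k}q(w')$. A network with $L$ edges for $T_{j,c}$, applied to $w'$, computes $T_{j+k,c}$ on $w$. We rewrite it in terms of $w$.

Replace each edge $xy$ labelled $[q_d(w')\ge\theta]$ by a selector of depth $k$ and colour $d$ rooted at $x$. Join each leaf $b$ to $y$ by an edge labelled $[q_d(w)\ge0.b+2^{-k}\theta]$. This gadget connects $x$ to $y$ exactly when the old edge is present. Then replace all letter tests by copies of the fixed batches, with at most one partly used batch per test.

The result is a threshold network for $T_{j+k,c}$ with at most $DL+O(1)$ edges. Starting from Example 1 for $j\le k$ and iterating gives the stated size and time. ❑

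## 4 LOWER BOUNDS FOR GLOBAL PREFERENTIAL CONSISTENCY

Put $\gamma_p=\max\{i+j\log_23:\ i,j\in\mathbb Z_{\ge0},\ 2i+3j\le p\}$.

**Theorem 2.** *Assume BPH, and fix $\varepsilon>0$. No algorithm solves:*

*(a) GPC$_p$, for a fixed $p\ge3$, in time $O(n^{2-1/\gamma_p-\varepsilon})$;*

*(b) GPC$_3$ on complete graphs in time $O(m^{3-\log_32-\varepsilon})$;*

*(c) GPC$_p$ on complete graphs, for a fixed $p\ge4$, in time $O(m^{3-\varepsilon})$;*

*(d) GPC in time $O(I^{2-\varepsilon})$, where $I$ is the total number of vertices, edges and preference arcs.*

**Theorem 3.** *Without any hypothesis, in each of the settings (a), (b) and (c) and for every $\varepsilon>0$, there are arbitrarily large instances all of whose certificates have length at least $n^{2-1/\gamma_p-\varepsilon}$, $m^{3-\log_32-\varepsilon}$ and $m^{3-\varepsilon}$ respectively.*

*Remark 1.* For $p=3,4,5,6$, the exponent $2-1/\gamma_p$ is $1.369\ldots$, $1.5$, $1.613\ldots$ and $1.684\ldots$. Except at $p=4$, it exceeds $2-2/p$, the most that pairing the coordinates gives in our reduction.

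### 4.1 Encodings

A **bundle** is a list of $K$ slots, numbered from 0 to $K-1$. Each slot is empty or holds a nonnegative vector $t$, and is **live** at a point $q$ if $t\le q$. An edge labelled by a bundle is present when one of its slots is live.

**Definition 2.** An **$(\ell,L,K)$-encoding** in dimension $p$ maps the assignments $\alpha\in\{0,1\}^\ell$ to pairwise incomparable nonnegative points $q(\alpha)\in\mathbb R^p$. It provides, for each literal, a network with at most $L$ edges, labelled by bundles, that computes this literal at the points $q(\alpha)$. Moreover, the bundles are divided into two kinds, and at each $q(\alpha)$ all live slots in bundles of the same kind have the same number.

The last condition is void for $K=1$. It will let us obtain simple graphs with few vertices.

**Lemma 4.** For every fixed $\varepsilon>0$ and all $r$, there are encodings with the following parameters:

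(a) $\ell=r$, $K=1$, $L=O(2^{(1/\gamma_p+\varepsilon)r})$, in any fixed dimension $p\ge3$;

(b) $\ell=2r$, $K=2^r$, $L=O(2^{(\log_32+\varepsilon)r})$, in dimension 3;

(c) $\ell=2r$, $K=2^r$, $L=1$, in any fixed dimension $p\ge4$.

After scaling, all coordinates are integers of $O(r)$ bits. The points and networks can be built in time $(2^\ell+LK)\,r^{O(1)}$.

**Proof:** Two coordinates encode $t$ variables as follows. Read the assignment as an integer $a<2^t$, and use the point $(a,2^t-a)$. A literal is computed by parallel edges holding these vectors, one for each $a$ that satisfies it. These edges can also be viewed as one bundle, with $(a,2^t-a)$ in slot $a$.

Three coordinates encode $t$ variables with $K=1$ and $L=O(2^{(\log_32+\varepsilon)t})$. Indeed, divide the variables into groups of a large constant size $g$. Encode each group injectively by $\lceil g\log_32\rceil$ letters, and use the point $q(w)$ of the resulting word. A literal is then a constant-size disjunction of conjunctions of letter tests, and Theorem 1 applies. The label $[q_c\ge\theta]$ is represented by the vector with $\theta$ in coordinate $c$ and zeros elsewhere.

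Encodings on disjoint variables and coordinates combine: we concatenate the points and pad the slot vectors with zeros. For (a), use the pairs and triples that attain $\gamma_p$, with at most $\lceil r/\gamma_p\rceil$ variables per pair and $\lceil r\log_23/\gamma_p\rceil$ per triple. For (c), use two pairs with $r$ variables each, in bundle form, one for each kind.

For (b), encode $r$ variables by a word $w$ and the others by an integer $a<K$. Use the point $q(w)+\tau_a$, where $\tau_a=(2a,2K-2a,0)$. These points are distinct and have the same coordinate sum. An edge holding $t\in[0,1]^3$ becomes the bundle with $t+\tau_a$ in slot $a$, for every $a$. A literal on the last $r$ variables is the bundle with $\tau_a$ in slot $a$, for every $a$ that satisfies it. At $q(w)+\tau_a$, the first two coordinates allow only slot $a$ to be live. ❑

### 4.2 The reduction

The reduction splits the variables and lists the assignments of each part, as in [14, 1].

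**Lemma 5.** From an $(\ell,L,K)$-encoding in dimension $p$ with integer coordinates, and a branching program with $s$ nodes and $\ell+\ell'$ variables, one can build an instance of GPC$_p$ with

$$m=O(\Lambda+K+2^{\ell/2}),\qquad n=O(\Lambda K+2^\ell),\qquad\text{where }\Lambda=sL2^{\ell'}.$$

It has an edge $e_\alpha$ for each $\alpha\in\{0,1\}^\ell$, and $e_\alpha$ is consistent if and only if $\alpha$ extends to an accepted assignment. The graph can also be made complete on the same vertices. The construction takes near-linear time in the size of its output.

**Proof:** View the program as an undirected network whose terminals are the start node and the rejecting sink. Under an assignment, every non-sink node keeps one outgoing arc, so every component contains exactly one sink. The network therefore computes rejection.

Make one copy for each assignment of the last $\ell'$ variables. In that copy, delete the arcs that this assignment falsifies and make permanent those it satisfies. Replace every other arc by the network of its literal. Put the copies in series. The ends $S,T$ of this **chain** are connected at $q(\alpha)$ exactly when every extension of $\alpha$ is rejected.

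We now assign cost vectors to edges; the utilities are their negatives. Permanent edges cost zero, and duplicates among them are dropped. Number the $O(\Lambda)$ bundles, and create for each kind a pool of $O(\Lambda+K)$ vertices $z_0,z_1,\ldots$.

If bundle $i$ joins $x$ and $y$, replace it by new vertices $x_i,y_i$ and permanent edges $xx_i$, $yy_i$. For each nonempty slot $a$, add the edges $x_iz_{i+a}$ and $z_{i+a}y_i$, using the pool of the bundle's kind. Both cost the vector in that slot. The graph is simple. At $q(\alpha)$, only one slot number is live per kind, so each pool vertex serves at most one bundle. The edges of cost at most $q(\alpha)$ thus form a subdivision of the present part of the chain, together with pendant edges.

Attach $\lceil2^{\ell/2}\rceil$ new vertices to each of $S$ and $T$ by permanent edges. Place the edges $e_\alpha$ on distinct pairs between these two groups, and give $e_\alpha$ the cost $q(\alpha)+(\frac12,\ldots,\frac12)$. These edges are pairwise incomparable. Finally, add edges costlier than all others in every coordinate, until the graph is connected or complete. Then $C(e_\alpha)$ is the set of edges of cost at most $q(\alpha)$, and (1) gives the claim. ❑

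**Proof (Theorem 2):** We may assume that $\varepsilon$ is small. For (a), (b) and (c), use the corresponding encoding of Lemma 4 with $\varepsilon/2$. Write $L=O(2^{\lambda r})$, where $\lambda<1$ is respectively $1/\gamma_p+\varepsilon/2$, $\log_32+\varepsilon/2$ and $0$. Put $\ell'=\lfloor(1-\lambda)r\rfloor$. Given a program on $N$ variables, take the least $r$ with $\ell+\ell'\ge N$, and add unused variables.

In case (a), Lemma 5 gives $n=O(s2^r)$, and $N=(2-\lambda)r+O(1)$. In cases (b) and (c), it gives $m=O(s2^r)$, and $N=(3-\lambda)r+O(1)$. In each case, building the instance and running the supposed algorithm decides satisfiability in time $2^{N-\varepsilon r/2}(sN)^{O(1)}$. This contradicts BPH.

For (d), take $\ell=\ell'=\lceil N/2\rceil$. Build the chain, but leave the literals on its edges, and subdivide each edge, keeping its label, to make the graph simple. Add the edges $e_\alpha$ as before, and label the permanent edges *true*. For each label $y$, add a pendant edge $g_y$. Put $f\succ g_y$ for every edge $f$ labelled $y$, and $g_y\succ e_\alpha$ whenever $\alpha$ satisfies $y$. Connect the graph by edges that take part in no comparison.

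By (1), $e_\alpha$ is again consistent exactly when $\alpha$ has an accepted extension. Since $I=O((s+N)2^{N/2})$, the supposed algorithm contradicts BPH. ❑

**Proof (Theorem 3):** Keep the parameters used for (a), (b) and (c). Apply Lemma 5 to the program that reads the first $\ell$ variables in turn and then rejects. In this program, both arcs leaving a node go to the next node. Then $s=O(r)$, and every $e_\alpha$ is inconsistent.

The chain has $B=2^{\ell'}$ copies and $B+1$ junction vertices, counting $S$ and $T$. Call a walk *long* if it visits at least two junctions. No single edge of $C(e_\alpha)$ is long.

A long walk within $C(e_\alpha)$ crosses a whole copy. For each of the $\ell$ variables, it therefore crosses the network of the literal that $\alpha$ satisfies. If the walk also lies within $C(e_\beta)$, then $\beta$ satisfies all these literals, so $\beta=\alpha$.

In a certificate, take the walk that justifies the removal of $e_\alpha$. Repeatedly split long walks into their two listed parts, until no long walk remains. All $B+1$ junctions are visited, so at least $B+1$ distinct listed walks remain. Each is one of the two parts of a long walk within $C(e_\alpha)$. Hence there are at least $B/2$ such long walks.

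Summing over $\alpha$, the certificate has length at least $2^{\ell+\ell'-1}$. This is $\Omega(2^{(2-\lambda)r})$ with $n=O(r2^r)$ in case (a), and $\Omega(2^{(3-\lambda)r})$ with $m=O(r2^r)$ in cases (b) and (c). ❑

## 5 UPPER BOUNDS FOR DENSE GRAPHS

**Theorem 4.** *For every fixed $p$, GPC$_p$ can be solved in time $\tilde O(nm)$. GPC$_3$ can be solved in time $\tilde O(n^{5/4}m^{1/4})$. On complete graphs, these bounds are $\tilde O(m^3)$ and $\tilde O(m^{11/4})$.*

The case $p=1$ is Kruskal's algorithm. For $p\ge2$, we first remove ties. Rank the edges by each criterion, break ties lexicographically on the whole utility vector, and break the remaining ties by edge index, upwards for criterion 1 and downwards for the others. Then $f\succ e$ exactly when $f$ ranks above $e$ in all $p$ orders.

By (1), it remains to answer $n$ **queries**: given a point $q$ and two vertices, are they connected by edges with $u\ge q$? For a set $Q$ of queries, an edge with $u_i<\min_Qq_i$ for some $i$ can be discarded. A remaining edge is **undecided in criterion $i$** if $u_i<\max_Qq_i$.

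The following lemma is a routine use of Eppstein's offline technique [3] along a $k$-d tree.

**Lemma 6.** With three criteria, $k\ge1$ queries on $n'$ edges can be answered in time $\tilde O(k+n'\sqrt k)$.

**Proof:** Halve the set of queries recursively, by the median of $q_1$ and of $q_2$ alternately. After a split on $q_i$, an edge is undecided in criterion $i$ in at most one half. So at depth $t$, each edge is undecided in criterion 1 or 2 at $O(2^{t/2})$ nodes.

At a node, mark the endpoints of these edges and the vertices of the queries. Run Kruskal's algorithm on the other remaining edges, by decreasing $u_3$. Whenever it merges two components that both contain marked vertices, output an edge between a marked vertex of each. Give this edge the current value of $u_3$, and $u_1=u_2=+\infty$.

The output is a forest on the marked vertices that preserves their connections at every threshold. It replaces those other edges in the recursive calls. The instances passed down from depth $t$ thus have total size $O(k+n'2^{t/2})$. At depth $\lceil\log_2k\rceil$, each holds one query and at most one edge. ❑

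**Proof (Theorem 4):** For the first bound, store the edges in a $p$-dimensional range tree, with a spanning forest for each canonical subset. A query is answered on the union of $O(\log^pn)$ of these forests, in time $\tilde O(m)$.

For the second, we use the partition of Overmars and Yap [10] in Chan's weighted form [2]. Split the queries on criteria $1,2,3$ cyclically. At each node, consider for each $i$ the edges undecided in no criterion other than $i$, and replace them by a maximum spanning forest for $u_i$. Edges undecided in no criterion are assigned to $i=1$. This leaves at most $3m$ edges that are undecided in at most one criterion.

Name the criteria so that the next split is on criterion 1. Let $n_{ij}$ count the edges undecided in both $i$ and $j$, and put

$$W=n_{12}+\xi\,n_{13}+\xi^2n_{23},\qquad\xi=2^{1/3}.$$

Let $a$ be a weighted median of $u_1$, where each edge is weighted by its contribution to $n_{12}+\xi n_{13}$. Split the queries according to $q_1\le a$ or $q_1>a$. In each part, $n_{12}+\xi n_{13}$ is at least halved. After renaming the criteria $2,3,1$ as $1,2,3$, the new value of $W$ is at most

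$$n_{23}+\tfrac{\xi}{2}(n_{12}+\xi n_{13})=W/\xi^2 .$$

A node at depth $t$ therefore has $O(m+n2^{-2t/3})$ edges.

Stop when the nodes have $O(m)$ edges by this bound. There are then $M=O((n/m)^{3/2})$ leaves, and the work so far is $\tilde O(n+mM)$. Apply Lemma 6 at the leaves. By the Cauchy–Schwarz inequality, this costs

$$\tilde O\big(n+m\sqrt{nM}\big)=\tilde O(n^{5/4}m^{1/4})$$

in total. Since $n\le m^2$, we have $M=O(n)$, so this term dominates. ❑

## 6 CONCLUSION AND PERSPECTIVES

Under BPH, global preferential consistency cannot be enforced in time near-linear in the actual input size, either for a listed relation or for three criteria. On complete graphs, under the same hypothesis, the exponent is 2 up to two criteria, strictly between 2 and 3 for three criteria, and 3 for every larger fixed number. Independently of BPH, some complete graphs with four criteria require certificates of length $m^{3-o(1)}$, against the trivial bound $O(m^3)$.

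The exact exponent for three criteria remains open. In terms of $n$, it lies between $1.369\ldots$, under BPH, and the value $1.5$ given by Lemma 6. Our construction uses only the $3^j$ points of a gasket, out of about $4^j/2$ grid points in the surrounding triangle. An analogue of Theorem 1 for the whole triangle would close this gap.

The constants in Theorem 1 are also enormous, because of the repeated covers. It would be useful to know whether small instances show the same behaviour, and whether it persists on planar graphs.
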